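\documentclass[final]{siamltex}

\usepackage{amsmath,amssymb}

\newcommand{\ld}{\mathrm{load}}
\newcommand{\tr}{\mathop{\mathrm{tr}}}
\newcommand{\T}{{\rm T}}
\newcommand{\eps}{\varepsilon}
\newtheorem{algorithm}{Algorithm}

\title{Updating Incomplete LDL Factorizations of Symmetric Diagonally Dominant
M-Matrices with Polylogarithmically Many Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
This paper studies how much of a preconditioner must be rewritten when its
matrix changes. The matrix is a nonsingular symmetric diagonally dominant
M-matrix of dimension $N$, and an update inserts, deletes or reweights one edge
of its network. We prove that a $(1\pm\eps)$-accurate incomplete LDL
factorization with $O(\eps^{-2}N\log^4N)$ non-zeros can be maintained online so
that each update moves $O(\log^2N)$ unknowns in the ordering and alters
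$O(\eps^{-2}\log^9N)$ entries of the factor. This holds with high probability
at each update, provided that the updates do not depend on the random choices.
The bounds do not depend on the graph or on the magnitudes of the entries. A
variant is always accurate, and has an amortized bound of the same kind for all
sequences of finite-precision updates simultaneously. With a fixed ordering, one
update can force $\Omega(N)$ changes. These results count changed entries; the
time needed to find them is only shown to be polynomial.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{UPDATING INCOMPLETE LDL FACTORIZATIONS}{UPDATING INCOMPLETE LDL FACTORIZATIONS}

\section{Introduction}
\label{sec:intro}

Linear systems $A\mathbf{x}=\mathbf{b}$ often arrive in long sequences, in which
each matrix is a local modification of the previous one. A designer who edits a
power grid one wire at a time produces such a sequence. An incomplete
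factorization is a good preconditioner for one of these systems, but elimination
passes information from each row to the following ones, and a local change in
$A$ may spread through the whole factor.

Qian and Sapatnekar \cite{qs} proposed a factorization in which no row is
computed from another. The unknowns are placed in some order, and the row of an
unknown records where random walks from it first meet an earlier unknown. Their
argument for this construction is that an error made in one row does not
propagate. It suggests a stronger possibility, that \emph{a change in the matrix
need not propagate either}: a row is affected only if its walks pass the place
of the change. We prove that this can be achieved for every matrix in their
class and along every sequence of changes, if the ordering is chosen and
maintained properly.

Throughout, $A$ is a nonsingular symmetric diagonally dominant M-matrix of
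dimension $N\ge2$; the irreducible ones are the R-matrices of \cite{qs}. We view
$A$ as a connected network on the nodes $1,\dots,N$ and a ground node $0$, with
conductances $c_{uv}=-A_{uv}$ and $c_{u0}=\sum_vA_{uv}$. An \emph{update}
replaces one conductance by any non-negative number that leaves $A$ nonsingular.
Updates are revealed one at a time.

An \emph{$\eps$-factorization} of $A$ is an ordering of the nodes $1,\dots,N$
together with a matrix $U$ that is lower triangular in this ordering, has a
positive diagonal part $D$, and satisfies
\begin{equation}
(1-\eps)A\preceq U^\T D^{-1}U\preceq(1+\eps)A. \label{eq:goal}
\end{equation}
As in \cite{qs}, reversing the ordering turns this into an LDL factorization. It
is \emph{incomplete} if the non-zero pattern of $U$ is contained in that of the
exact factor. Entries of $U$ are indexed by the names of the nodes, so moving a
node does not by itself change an entry. We assume $0<\eps\le1/2$ and write
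$\ell=\lfloor\log_2N\rfloor+1$.

\begin{theorem}
\label{thm:main}
There is a randomized online algorithm, using an expected polynomial number of
exact real operations for initialization and for each update, with the following
property. Fix an initial matrix and a sequence of updates, independently of the
random choices. For every $t\ge0$, with probability at least $1-N^{-10}$:
\begin{enumerate}
\item after $t$ updates the algorithm holds an incomplete $\eps$-factorization
of the current matrix, with $O(\eps^{-2}N\ell^4)$ non-zeros in total and
$O(\eps^{-2}\ell^7)$ in each row;
\item if $t\ge1$, the $t^{\rm th}$ update changes $O(\eps^{-2}\ell^9)$ entries
of $U$ and moves $O(\ell^2)$ nodes, while the other nodes keep their relative
order.
\end{enumerate}
All implied constants are absolute.
\end{theorem}

The second bound applies to each single update, with no averaging and no
periodic refactorization. Two further results complement it.
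Theorem~\ref{thm:lower} shows that reordering is necessary: with any ordering
fixed in advance, or with the random ordering used in \cite{qs}, an update can
force $\Omega(N)$ changes. Theorem~\ref{thm:adaptive} allows finite-precision
updates that depend on the factor, or on the random choices themselves, at the
price of an amortized bound.

The main task is to keep an ordering in which no node is crossed by many walks.
A node that is crossed too often can be moved to the front, where it stops the
walks. This creates new rows and new entries, whose walks may congest other
nodes. We show that the process is stable. When walks are weighted by effective
resistance, stopping them at a node adds only a polylogarithmic amount of
weight, however much weight the node intercepts.

Let us now review earlier work. Exact sparse Cholesky factors can be modified
along a path of the elimination tree \cite{davis}, but this path may hold most
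of the factor. Practical updates of incomplete factors, such as \cite{tuma}, do
not guarantee (\ref{eq:goal}) along arbitrary sequences. For a single matrix,
approximate factors of nearly linear size are known \cite{klpss}\cite{ks}.
Spectral sparsifiers can be maintained in polylogarithmic amortized time
\cite{adkkp}, but a sparsifier still has to be factored.

The closest work is on dynamic Schur complements. Durfee, Gao, Goranci and Peng
\cite{dggp} maintain random walks, and cut them at the endpoints of each updated
edge, a device that we also use. Applied recursively, it maintains effective
resistances in amortized time $N^{2/3+o(1)}$ \cite{cghps}. Subpolynomial
amortized time has been obtained when edges are only inserted \cite{incr}, and
polylogarithmic time on expanders \cite{psyz}. A sequence known in advance can
be treated by divide and conquer over time \cite{lpyz}. In the recursive online
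methods, the changes at one level become updates of the next, so that overheads
multiply. Here every row refers to the original network, and overheads add. We
know of no earlier polylogarithmic bound on the number of changes to an accurate
triangular factor of a general network under online updates. On the other hand,
the papers just cited bound running time, and we do not improve their time
bounds.

Several tools are borrowed. The layers of Section~\ref{sec:layers} are the
diagonally dominant subsets of \cite{klpss}. The sets of
Section~\ref{sec:guards} are approximately stable committees in the sense of
social choice \cite{cjmw}\cite{jmw}. The schedule of Section~\ref{sec:order}
follows the logarithmic method and its worst-case form \cite{bs}\cite{ovl}.
Sampling by effective resistance is due to \cite{ss}, and
Section~\ref{sec:adaptive} uses resampling in the spirit of \cite{mt}.

\section{The Random Walk Game}
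\label{sec:game}

In this section we describe the exact factor by random walks, introduce the
quantity that measures its sensitivity, and develop the tools that control this
quantity.

\subsection{The Exact Factorization}

A walker at node $u\ne0$ steps to $v$ with probability $c_{uv}/A_{uu}$. A
\emph{path} $\gamma=(v_0,\dots,v_r)$, $r\ge1$, may repeat nodes. Its
\emph{interior} is $v_1,\dots,v_{r-1}$, which never includes $0$, and its weight
is
\[
\mu(\gamma)=\prod_{i=1}^{r}c_{v_{i-1}v_i}\Big/\prod_{i=1}^{r-1}A_{v_iv_i}.
\]
The weight is invariant under reversal. Extending a path at either end
multiplies its weight by the probability of the added steps.

We use the following standard facts; see, e.g., \cite{dggp}. For a node set
$T\ni0$, the Schur complement of $A$ onto $T\setminus\{0\}$ is the matrix of a
network on $T$. Its conductance between $a\ne b$ is the total weight of the
paths from $a$ to $b$ with interior outside $T$. A step in this network goes to
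the next different node of $T$ visited by the original walk. Schur complements
can be taken in stages, are monotone in the order $\preceq$, and are
$\preceq A$ when padded with zeros.

Let $H\ni0$ be a set of nodes, called \emph{homes} as in \cite{qs}, and let
$k\notin H$. Let $\Pi(k,H)$ be the set of paths from $k$ to $H$ with interior
outside $H\cup\{k\}$. Let $w(k,j|H)$ be the total weight of those that end at
$j$; it is zero for $j\notin H$. Put
\[
d(k|H)=\sum_jw(k,j|H),\qquad h(k,j|H)=\frac{w(k,j|H)}{d(k|H)}.
\]
Then $h(k,j|H)$ is the probability that a walk from $k$ first enters $H$ at $j$.

Given an ordering, let $H_k$ consist of $0$ and the nodes before $k$, and
abbreviate $w_{kj}=w(k,j|H_k)$ and $d_k=d(k|H_k)$. Let $e_k$ be the unit vectors,
with $e_0=0$. Eliminating the nodes from last to first gives
\begin{equation}
A=\sum_k\frac{u_ku_k^\T}{d_k},\qquad u_k=\sum_jw_{kj}(e_k-e_j).
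\label{eq:exact}
\end{equation}
Thus $u_k^\T$ is row $k$ of the exact factor. The walks of \cite{qs} estimate
$u_k/d_k$ and $d_k$.

Write $\|y\|_*^2=y^\T A^{-1}y$. The effective resistance is
$R(u,v)=\|e_u-e_v\|_*^2$.

\begin{lemma}
\label{lem:orth}
Let $\bar h=\sum_jh(k,j|H)e_j$. For every $j\in H$,
\begin{equation}
R(k,j)=\frac1{d(k|H)}+\|e_j-\bar h\|_*^2. \label{eq:orth}
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi(v)$ be the probability that a walk from $v$ reaches $k$ before $H$.
This function is harmonic outside $H\cup\{k\}$, and evaluating $A\phi$ on
$H\cup\{k\}$ gives $A\phi=d(k|H)(e_k-\bar h)$. Hence $A^{-1}(e_k-\bar h)$
vanishes on $H$ and equals $1/d(k|H)$ at $k$. So $e_k-\bar h$ has squared norm
$1/d(k|H)$, and is orthogonal to $e_j-\bar h$ in the inner product of
$\|\cdot\|_*$.
\end{proof}

\subsection{Traffic and New Homes}

An entry $w_{kj}$ will be kept with a probability governed by $w_{kj}R(k,j)$. We
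therefore weight the paths in the same way.

\begin{definition}
The traffic $\tau(k,H)$ is the measure on $\Pi(k,H)$ that gives mass
$\mu(\gamma)R(k,j)$ to a path $\gamma$ ending at $j$. For a measure $m$ on paths,
$|m|$ is its total mass, and $\ld(u,m)$ is the mass of the paths that have $u$
in their interior. For a node set $P$, the measure $m|P$ is obtained by cutting
every path at its first interior node in $P$, if there is one, and keeping the
initial part.
\end{definition}

Cutting is linear, never increases a load, and satisfies
$(m|P)|P'=m|(P\cup P')$. The traffic of an ordering is
$\tau=\sum_k\tau(k,H_k)$. Its loads control the masses of the individual rows.

\begin{lemma}
\label{lem:row}
In any ordering, $\sum_jw_{kj}R(k,j)\le1+\ld(k,\tau)$.
\end{lemma}

\begin{proof}
Put $h_j=w_{kj}/d_k$. By (\ref{eq:orth}) and the pairwise formula for a
variance, the left side equals
\[
1+d_k\sum_jh_j\|e_j-\bar h\|_*^2=1+\sum w_{ka}h_bR(a,b),
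\]
where the last sum is over $a,b\in H_k$ with $b$ before $a$, node $0$ being
first. Splitting at the first visit to $k$ shows that $w_{ka}h_b$ is the weight
of the paths from $a$ to $b$ whose interior avoids $H_k$ and contains $k$. These
paths belong to $\Pi(a,H_a)$.
\end{proof}

When homes are added, a path that is cut receives the resistance of its new
endpoint, which may be larger than that of the old one. The next lemma bounds
the resulting gain by a hitting probability. This is what makes the later
construction stable.

\begin{lemma}
\label{lem:homes}
Let $k\notin H\cup P$. There is a measure $\beta$ on $\Pi(k,H\cup P)$ with
\begin{equation}
\tau(k,H\cup P)\le\tau(k,H)|P+\beta,\qquad
|\beta|\le\sum_{u\in P\setminus H}h(u,k|H\cup\{k\}). \label{eq:dominate}
\end{equation}
Moreover,
\begin{equation}
\sum_j\big|w(k,j|H\cup P)-w(k,j|H)\big|\,R(k,j)
\le|\beta|+2\sum_{u\in P}\ld(u,\tau(k,H)). \label{eq:move}
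\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma\in\Pi(k,H\cup P)$. If $\gamma$ ends in $H$, it has the same mass in
$\tau(k,H\cup P)$ and in $\tau(k,H)|P$. Suppose that it ends at
$u\in P\setminus H$, and put $T=H\cup\{k\}$. Summing over its continuations, and
using $R(k,k)=0$, we find that its mass in $\tau(k,H)|P$ is
$\mu(\gamma)\sum_{j\in T}h(u,j|T)R(k,j)$. By Lemma~\ref{lem:orth} for the node
$u$ and the homes $T$, and by convexity,
\[
R(k,u)\le\frac1{d(u|T)}+\sum_{j\in T}h(u,j|T)R(k,j).
\]
It therefore suffices to let $\beta$ give mass $\mu(\gamma)/d(u|T)$ to $\gamma$.
The reversal of $\gamma$ lies in $\Pi(u,T)$, so the paths ending at $u$ receive
at most $w(u,k|T)/d(u|T)=h(u,k|T)$ in total. This proves (\ref{eq:dominate}).

Let $a$ be the mass in $\tau(k,H)$ of the paths whose interior meets $P$. The
terms of (\ref{eq:move}) with $j\in H$ sum to $a$. By (\ref{eq:dominate}), those
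with $j\in P\setminus H$ sum to at most $a+|\beta|$. Finally, $a$ is at most the
sum of the loads on $P$.
\end{proof}

\subsection{Layers}
\label{sec:layers}

We will work with parts of orderings, including parts that are planned but not
yet in use.

\begin{definition}
A chain is a node set containing $0$, called its base, together with a list of
distinct nodes outside the base. For $k$ in the list, $H_k$ consists of the base
and the nodes listed before $k$. The traffic of the chain is
$\sum_k\tau(k,H_k)$.

Let $B$ be a set of consecutive nodes of the list, and let $H^\circ$ consist of
the base and the nodes listed before $B$. We call $B$ a layer if, for every
$k\in B$, a walk from $k$ reaches $B\setminus\{k\}$ before $H^\circ$ with
probability at most $1/2$.
\end{definition}

An ordering is a chain with base $\{0\}$, and we use the notation $w_{kj}$ for
chains too. A chain \emph{absorbs} a set $P$ by adding $P$ to its base and
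deleting the nodes of $P$ from its list. What remains of a layer is still a
layer, since $H^\circ$ grows and $B$ shrinks. An update whose two endpoints lie
in the base does not affect the walks before they reach the base. It therefore
preserves all layers and all $w_{kj}$.

\begin{lemma}
\label{lem:layers}
Any subset of $\{1,\dots,N\}$ can be listed as a chain with base $\{0\}$ that is
divided into $O(\ell)$ layers. Every layer $B$ of a chain has the following
properties.
\begin{enumerate}
\item[(a)] $F_B:=\sum_{k\in B}\sum_jw_{kj}(e_k-e_j)(e_k-e_j)^\T\preceq48A$.
\item[(b)] For every $u$, we have $\sum_kh(u,k|H_k\cup\{k\})\le2$, where the sum
is over those $k\in B$ with $u\notin H_k\cup\{k\}$.
\item[(c)] If an update with both endpoints in the base changes $R$ to $R'$,
then $\sum_{k\in B}\sum_jw_{kj}|R(k,j)-R'(k,j)|\le48$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the subset have $n$ nodes, and consider the Schur complement onto it. Color
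these nodes at random with four colors. For each node, consider the probability
that one step from it leads to its own color. The sum of these probabilities has
expectation at most $n/4$; fix a coloring that attains this bound. At least
$n/2$ nodes have probability at most $1/2$, and at least $n/8$ of them share a
color. Put these last, as one layer, and repeat on the remaining nodes. This
produces $O(\ell)$ layers.

(a) Work in the Schur complement network on $H^\circ\cup B$, with conductances
$s_{ab}$. A step from $B$ stays in $B$ with probability at most $1/2$. Each
$w_{kj}$ is the weight of a set of paths from $k$ to $j$ in this network, with
all nodes but the last in $B$. Consider all such paths of length $r$ whose
$i^{\rm th}$ step goes from $a$ to $b$. By extending this step in both
directions, we see that their weight is at most
$s_{ab}2^{-(i-1)}2^{-(r-i-1)}=4s_{ab}2^{-r}$. Let $x$ be a vector, with $x_0=0$.
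The Cauchy--Schwarz inequality along each path gives
\[
x^\T F_Bx\le\sum_{r\ge1}4r^22^{-r}\sum_{(a,b)}s_{ab}(x_a-x_b)^2\le48\,x^\T Ax,
\]
because $\sum r^22^{-r}=6$ and each edge occurs as two ordered pairs.

(b) The sum is at most the expected number of distinct nodes of $B$ that a walk
from $u$ visits before $H^\circ$. This is at most $1+\frac12+\frac14+\cdots$.

(c) The matrix $F_B$ is the same before and after the update, and (a) holds at
both times. By symmetry we may assume $A\preceq A'$. Since $A'-A$ has rank at
most one, $A^{-1}-A'^{-1}=yy^\T$ for some $y$. From $yy^\T\preceq A^{-1}$ we get
$y^\T Ay\le1$. The sum in question equals $y^\T F_By\le48$.
\end{proof}

By (a), a chain with base $\{0\}$, $n$ listed nodes and $q$ layers has traffic
of mass
\begin{equation}
\tr\Big(A^{-1}\sum_BF_B\Big)\le48qn, \label{eq:mass}
\end{equation}
since $\sum_BF_B$ has rank at most $n$.

\subsection{Choosing Homes}
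\label{sec:guards}

A small set of new homes can reduce all loads at once. In the language of
\cite{cjmw}\cite{jmw}, a path is a voter who ranks the nodes in the order of its
visits. The existence statement below follows from \cite{jmw}, even without the
factor $\ell$. We give a short proof that is also an algorithm.

\begin{lemma}
\label{lem:guard}
For every finite measure $m$ on paths and every integer $s\ge1$, there is a set
$C$ of at most $s$ nodes such that $\ld(u,m|C)\le4\ell|m|/s$ for all $u$.
\end{lemma}

\begin{proof}
If $s<\ell$, the empty set suffices. Otherwise let $r=\lfloor s/\ell\rfloor$ and
start with $C$ empty. Let $O$ be the set of nodes that violate the bound. A node
of $C$ has load zero, and a node outside $O$ stays outside as $C$ grows. If
$|O|\le r$, add $O$ to $C$ and stop. Otherwise add a uniformly random $r$-subset
of $O$.

Among any $r+1$ nodes, at most one is the first to occur in the interior of a
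given path. By symmetry, a random node of $O$ that was not added therefore has
expected load at most $|m|/(r+1)\le\ell|m|/s$ afterwards. By Markov's inequality,
the expected number of remaining violators is at most $|O|/4$. With probability
at least $1/2$ it is at most $|O|/2$, and we redraw the subset until this
happens. After at most $\ell$ such stages no violator remains.
\end{proof}

\section{Proof of a Low-Traffic Ordering}
\label{sec:order}

This section constructs the ordering. Section~\ref{sec:book} sets up the
bookkeeping for one chain, Section~\ref{sec:schedule} describes how the chains
are created and put into use, and Section~\ref{sec:load} bounds the loads. The
result is the following theorem. It holds for every sequence of updates, and
random choices affect only which ordering is found and how long this takes.

\begin{theorem}
\label{thm:order}
An ordering can be maintained online with the following properties.
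\begin{enumerate}
\item[(i)] It is divided into at most $q=O(\ell^2)$ layers.
\item[(ii)] Its traffic puts load at most $\Lambda=O(\ell^5)$ on every node.
\item[(iii)] For each update there is a set $Q$ of $O(\ell^2)$ nodes such that
the old and new homes of every $k\notin Q$ satisfy
$H_k\subseteq H'_k\subseteq H_k\cup Q$. The new ordering begins with a subset of
$Q$ that contains the endpoints of the updated edge, other than $0$.
\end{enumerate}
\end{theorem}

\subsection{Bookkeeping}
\label{sec:book}

Every chain will be created by Lemma~\ref{lem:layers}, with base $\{0\}$ and
$O(\ell)$ layers. After that it undergoes only absorptions, and updates with
both endpoints in its base. We attach measures on paths to it, called its
\emph{records}.
\begin{itemize}
\item The \emph{initial record} is its traffic at creation. By (\ref{eq:mass}),
this has mass $O(\ell n)$ if the chain lists $n$ nodes.
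\item When it absorbs $P$, we issue the sum of the measures $\beta$ of
Lemma~\ref{lem:homes} over its remaining rows. By Lemma~\ref{lem:layers}(b),
this has mass $O(\ell|P|)$.
\item When a conductance changes, we issue the positive part of the change in
its traffic. By Lemma~\ref{lem:layers}(c), this has mass $O(\ell)$.
\end{itemize}
Records of the last two kinds are called \emph{supplements}. Let $P(m)$ be the
union of the sets that the chain has absorbed since the record $m$ was issued.
Induction with (\ref{eq:dominate}) shows that, at all times,
\begin{equation}
\textrm{traffic of the chain}\ \le\sum_{\textrm{its records }m}m|P(m).
\label{eq:records}
\end{equation}

\subsection{The Schedule}
\label{sec:schedule}

The algorithm proceeds in rounds $t=1,2,\dots$, starting from an arbitrary
ordering. The first $N$ rounds are the initialization and contain no update.
Each later round handles one update. In round $t$, a set $P_t$ of at most
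$p=\ell+4$ nodes is \emph{promoted}, that is, moved to the front. The
\emph{stamp} of a node is the last round in which it was promoted.

An \emph{interval of level $i$}, where $0\le i\le\ell$, is a set of rounds
$J=\{s-2^i+1,\dots,s\}$ with $s$ a positive multiple of $2^i$. It passes through
three stages.
\begin{itemize}
\item \emph{Creation}, at the end of round $s$. The nodes with stamps in $J$, of
which there are at most $p2^i$, are listed as a new chain. Let $m_J$ be its
initial record plus all supplements issued, for any chain, during $J$. We apply
Lemma~\ref{lem:guard} to $m_J$ to get a \emph{guard set} $C_J$ of at most $2^i$
nodes.
\item \emph{Guarding}, in rounds $s+1,\dots,s+2^i$. The nodes of $C_J$ are
promoted, one per round. From the end of round $s+2^i$ on, $J$ is called
\emph{mature}.
\item \emph{Installation}, for $i\ge1$, in rounds $s+2^i+1,\dots,s+2^{i+1}$. The
chain of $J$ gradually replaces the chains of the two halves of $J$ in the
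ordering. After that, $J$ is called \emph{installed}. An interval of level $0$
is installed at creation.
\end{itemize}

\begin{algorithm}
\label{alg:round}
Round $t$.
\rm
\begin{enumerate}
\item Let $P_t$ consist of the endpoints of the updated edge other than $0$, the
node $1+(t\bmod N)$, and the next node of each guard set in its guarding stage.
Promote $P_t$, and let every chain absorb it.
\item Change the conductance.
\item For every $J$ in its installation stage, \emph{transfer} the first $p$
nodes of its list that have not yet been transferred, or all of them if fewer
remain. They are placed, in list order, after the nodes transferred earlier and
just before the remaining nodes of the two halves of $J$. The chains of the two
halves absorb them.
\item Create the chain and the guard set of every interval that ends at $t$.
Arrange $P_t$ as in the chain of $\{t\}$. Discard chains whose lists are empty.
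\end{enumerate}
\end{algorithm}

At each level, at most one interval is being guarded and at most one is being
installed. Hence $|P_t|\le p$, and at most $p\ell$ nodes are transferred in a
round. Step 1 puts both endpoints in the base of every existing chain, as
Section~\ref{sec:book} requires for step 2.

An installation at level $i$ has time to transfer all $p2^i$ nodes. The halves
of $J$ are installed by round $s+2^i$, before the installation of $J$ begins, so
nested intervals are never being installed together. By induction over the
rounds, the ordering has the following form at the end of round $t$. The maximal
installed intervals partition $\{1,\dots,t\}$, and the lists of their chains
appear from newest to oldest. In addition, for each $J$ being installed, a
prefix of its list stands just before the lists of its two halves. Nodes without
a stamp come last, and after round $N$ there are none.

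The base of the chain of $J$ consists of $0$, the nodes with stamps later than
$J$, and the nodes transferred by the parent of $J$. When the list or its prefix
appears in the ordering, these are exactly $0$ and the nodes that precede it.
Consequently, \emph{every row of the ordering is a row of a chain, with the same
homes, and the interval of that chain is either mature or equal to $\{t\}$.}

A chain of level $i$ is empty $5\cdot2^i$ rounds after its creation. For
$i<\ell$, its parent ends by round $s+2^i$ and is installed $2^{i+2}$ rounds
later. For $i=\ell$, it suffices that every node is promoted once in any $N$
consecutive rounds. Hence there are $O(\ell)$ chains at any time. Since a prefix
of a layer is a layer, property (i) follows.

For (iii), let $Q$ consist of $P_t$ and the nodes transferred in round $t$. A
node outside $Q$ keeps its row in the same chain, and that chain absorbs only
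nodes of $Q$. The new ordering begins with $P_t$. This proves (iii).

\subsection{The Load}
\label{sec:load}

We first add up the supplements of one round. In step 1, each of $O(\ell)$
chains absorbs at most $p$ nodes, which gives mass $O(\ell^3)$. Step 2 gives
mass $O(\ell^2)$. In step 3, at most $2\ell$ chains absorb at most $p$ nodes
each, which gives $O(\ell^3)$. The initial record of a chain of level $i$ has
mass $O(\ell p2^i)$. Therefore $|m_J|=O(\ell^32^i)$, and Lemma~\ref{lem:guard}
gives
\begin{equation}
\ld(u,m_J|C_J)=O(\ell^4)\qquad\textrm{for all $u$ and $J$.} \label{eq:guarded}
\end{equation}
None of these estimates uses a bound on the loads, so the argument is not
circular.

Fix a node $u$ and the end of a round $t\ge N$. We apply (\ref{eq:records}) to
the chains that supply the rows of the ordering.

Consider first their initial records. That of the chain of $\{t\}$ has mass
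$O(\ell^2)$. Each of the other $O(\ell)$ chains belongs to a mature interval $J$
and has absorbed $C_J$ since its creation. By (\ref{eq:guarded}), the initial
records contribute $O(\ell^5)$ to the load on $u$.

Consider next their supplements, all of which were issued in the last
$5\cdot2^\ell$ rounds. Those of round $t$ have mass $O(\ell^3)$. Every earlier
round lies in a maximal mature interval. A maximal mature interval of level
$i<\ell$ ends at a round $s$ with $t-3\cdot2^i<s\le t-2^i$, so there are at most
two per level. At level $\ell$, at most six intervals meet the last
$5\cdot2^\ell$ rounds. Let $J$ be one of these $O(\ell)$ intervals. A surviving
chain that received a supplement during $J$ has since absorbed $C_J$. By
(\ref{eq:guarded}), all such supplements together contribute $O(\ell^4)$.

The total load is $O(\ell^5)$. This proves (ii), and completes the proof of
Theorem~\ref{thm:order}.

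\section{The Preconditioner and its Comparison with Fixed Orderings}
\label{sec:factor}

In this section we obtain the factor by rounding the exact factor in the
ordering of Theorem~\ref{thm:order}, prove Theorem~\ref{thm:main}, and show that
no fixed ordering has the same property. We fix the updates and the random
choices of Algorithm~\ref{alg:round}, so that all matrices and orderings are
fixed.

We use two inequalities from \cite{tropp}. Let independent positive semidefinite
$n\times n$ matrices have norms at most $1$, and let their sum $X$ satisfy
$\|E[X]\|\le v$. Then
\begin{equation}
\Pr[\|X\|\ge a]\le n2^{-a}\qquad(a\ge6v). \label{eq:chernoff}
\end{equation}
The case $n=1$ is the scalar Chernoff bound. Next, let $z\in\mathbb{R}^N$ be a
sum of independent mean-zero vectors of Euclidean norm at most $1/\rho$, with
$E\|z\|^2\le1/\rho$. The rectangular Bernstein inequality gives
\begin{equation}
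\Pr[\|z\|\ge a]\le(N+1)e^{-\rho a^2/3}\qquad(0<a\le1). \label{eq:bernstein}
\end{equation}

\subsection{The Rounding Rule}

With a sufficiently large absolute constant $C_0$, put
\[
\rho=C_0\ell^2/\eps^2,\qquad\delta=\eps/4,\qquad\eta=20\ell,\qquad
\lambda=\eta/\delta^2.
\]
Every ordered pair $(k,j)$ with $k\ne0$ and $j\ne k$ receives two independent
\emph{seeds} $\theta_{kj}$ and $\xi_{kj}$, uniform in $[0,1)$. They are drawn
once and kept through all updates. Let $g_{kj}$ be the largest number of the
form $2^{i+\theta_{kj}}$, with $i$ an integer, that is at most $1/(\rho R(k,j))$.
Define
\begin{equation}
\hat w_{kj}=g_{kj}\left\lfloor\frac{w_{kj}}{g_{kj}}+\xi_{kj}\right\rfloor,\qquad
\hat u_k=\sum_j\hat w_{kj}(e_k-e_j),\qquad\hat d_k=\sum_j\hat w_{kj}.
\label{eq:round}
\end{equation}
The factor $U$ has rows $\hat u_k^\T$ and diagonal entries $\hat d_k$. Zero
entries remain zero, so the factorization is incomplete. Conditioning on
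$\theta_{kj}$ shows that $E[\hat w_{kj}]=w_{kj}$, and that
\begin{equation}
\begin{gathered}
|\hat w_{kj}-w_{kj}|\le\frac1{\rho R(k,j)},\qquad
\mathrm{Var}[\hat w_{kj}]\le\frac{w_{kj}}{\rho R(k,j)},\\
\Pr[\hat w_{kj}\ne0]\le2\rho\,w_{kj}R(k,j).
\end{gathered}
\label{eq:moments}
\end{equation}

\subsection{Accuracy and Size}
\label{sec:accuracy}

Measure the error of row $k$ by
\[
z_k=d_k^{-1/2}A^{-1/2}(\hat u_k-u_k)
=\sum_{j\in H_k}(\hat w_{kj}-w_{kj})\,d_k^{-1/2}A^{-1/2}(e_k-e_j).
\]
By (\ref{eq:orth}), $1/d_k\le R(k,j)$ for $j\in H_k$. With (\ref{eq:moments}),
this shows that every term has norm at most $1/\rho$, and that
\begin{equation}
E\|z_k\|^2\le\frac1\rho,\qquad
\sum_kE[z_kz_k^\T]\preceq\frac1\rho\sum_BA^{-1/2}F_BA^{-1/2}
\preceq\frac{48q}{\rho}I. \label{eq:variance}
\end{equation}
Call row $k$ \emph{sound} if $\|z_k\|^2\le1/\lambda$ and at most
$12\rho(1+\Lambda)=O(\eps^{-2}\ell^7)$ of its numbers $\hat w_{kj}$ are non-zero.
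By (\ref{eq:moments}) and Lemma~\ref{lem:row}, the expected number of non-zeros
is at most $2\rho(1+\Lambda)$. Since $\rho/\lambda=C_0\ell/320$, the bounds
(\ref{eq:chernoff}) and (\ref{eq:bernstein}) show that a row is unsound with
probability at most $N^{-20}$.

Let $x_k=\sqrt\lambda\,z_k$ if row $k$ is sound, and $x_k=0$ otherwise. These
vectors are independent and have norms at most $1$. Put $X=\sum_kx_kx_k^\T$ and
$V_k=E[x_kx_k^\T]$. For large $C_0$, (\ref{eq:variance}) gives
\begin{equation}
\|V_k\|\le\frac1{1000},\qquad\Big\|\sum_kV_k\Big\|\le\frac{\eta}{1000}.
\label{eq:small}
\end{equation}
Call the seeds \emph{good} if all rows are sound and $\|X\|\le\eta$. By
(\ref{eq:chernoff}), they are good with probability at least $1-2N^{-19}$.

\begin{lemma}
\label{lem:good}
Good seeds give an $\eps$-factorization.
\end{lemma}

\begin{proof}
Let $\phi$ be the function in the proof of Lemma~\ref{lem:orth}, for $H=H_k$.
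Then $\phi^\T A\phi=d_k$ and $\phi^\T(\hat u_k-u_k)=\hat d_k-d_k$. Hence
$|\hat d_k/d_k-1|\le\|z_k\|\le\delta$. Also $\sum_kz_kz_k^\T\preceq\delta^2I$.
By (\ref{eq:exact}) and the triangle inequality, for every vector $y$,
\[
(1-\delta)^2\,y^\T Ay\le\sum_k\frac{(\hat u_k^\T y)^2}{d_k}
\le(1+\delta)^2\,y^\T Ay.
\]
Replacing $d_k$ by $\hat d_k$ proves (\ref{eq:goal}), because
$(1-\delta)^2/(1+\delta)\ge1-4\delta$ and $(1+\delta)^2/(1-\delta)\le1+4\delta$
for $\delta\le1/8$.
\end{proof}

By (\ref{eq:moments}) and (\ref{eq:mass}), the expected total number of non-zero
$\hat w_{kj}$ is at most $96\rho qN=O(\eps^{-2}N\ell^4)$. By
(\ref{eq:chernoff}), six times this bound is exceeded with probability at most
$N^{-20}$. This proves the first part of Theorem~\ref{thm:main}.

\subsection{The Number of Changes}

Consider one update, and mark the quantities after it by primes. We estimate the
probability that $\hat w_{kj}\ne\hat w'_{kj}$, omitting the indices.

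For $k\in Q$, it is at most $2\rho(wR+w'R')$ by (\ref{eq:moments}). By
Lemma~\ref{lem:row}, these rows contribute at most $4\rho|Q|(1+\Lambda)$ in
total.

For $k\notin Q$, we replace first $w$ by $w'$ and then $R$ by $R'$ in
(\ref{eq:round}). Given $\theta$, the first replacement changes the result with
probability at most $|w-w'|/g\le2\rho|w-w'|R$. The second changes $g$ with
probability
\[
\min\{1,|\log_2(R'/R)|\}\le\frac{2|R-R'|}{\max(R,R')}.
\]
It changes the result only if, in addition, one of the two results is non-zero.
Given $\theta$, that has probability at most
$w'/\min(g,g')\le2\rho w'\max(R,R')$. Hence
\begin{equation}
\Pr[\hat w\ne\hat w']\le2\rho\,|w-w'|\,R+4\rho\,w'\,|R-R'|. \label{eq:change}
\end{equation}

By Theorem~\ref{thm:order}(iii), both endpoints of the updated edge lie in
$H'_k$. Thus $w'_{kj}$ equals $w(k,j|H'_k)$ computed in the old network, and
Lemma~\ref{lem:homes} applies with $P=H'_k\setminus H_k\subseteq Q$. Summing
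(\ref{eq:move}) over the rows, and using Lemma~\ref{lem:layers}(b), we get
\[
\sum_{k\notin Q}\sum_j|w_{kj}-w'_{kj}|\,R(k,j)\le|Q|(2q+2\Lambda).
\]
Next, let the new ordering absorb the initial subset of $Q$ given by
Theorem~\ref{thm:order}(iii). This leaves a chain with at most $q$ layers that
contains all rows $k\notin Q$ and has both endpoints in its base. By
Lemma~\ref{lem:layers}(c),
\[
\sum_{k\notin Q}\sum_jw'_{kj}\,|R(k,j)-R'(k,j)|\le48q.
\]
Altogether,
\begin{equation}
\sum_{k,j}\Pr[\hat w_{kj}\ne\hat w'_{kj}]\le\nu,\qquad
\nu=C_1\eps^{-2}\ell^9, \label{eq:nu}
\end{equation}
for a large absolute constant $C_1$. These events depend on different seeds, and
are therefore independent. By (\ref{eq:chernoff}), more than $6\nu$ of them occur
with probability at most $N^{-20}$. Each affects at most one off-diagonal and
one diagonal entry of $U$. The failure probabilities add up to less than
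$N^{-10}$. This proves Theorem~\ref{thm:main}, apart from the running time,
which is treated in Section~\ref{sec:implement}.

\subsection{Fixed Orderings}

The following example is a tree in which a single conductance changes. The bound
applies to all factors, however dense and however computed.

\begin{theorem}
\label{thm:lower}
Let a hub be joined to $N-1$ leaves by unit conductances. Let its conductance to
ground be $N$ in the matrix $A$ and $1$ in the matrix $A'$. Suppose that an
ordering has $n\ge36$ leaves before the hub. Then any $\frac12$-factorizations of
$A$ and $A'$ in this ordering differ in at least $(\sqrt n-6)^2/144$ entries.
\end{theorem}

\begin{proof}
For ground conductance $c$ and $k\le n$, the Schur complement onto the first $k$
nodes is $S_k=I-\mathbf{1}\mathbf{1}^\T/(k+c)$. Let $a_i^\T$ be the rows of a
factor $U$. The corresponding Schur complement of $U^\T D^{-1}U$ is
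$\sum_{i\le k}a_ia_i^\T/U_{ii}$, and it lies between $\frac12S_k$ and
$\frac32S_k$. Its last diagonal entry is $U_{kk}$, so
$\frac14\le U_{kk}\le\frac32$. Since $S_k\preceq I$, it follows that
$\|a_k\|\le\frac32$.

We have $\mathbf{1}^\T S_n\mathbf{1}=nc/(n+c)$, which is at least $n/2$ for $A$
and at most $1$ for $A'$. For the two factors this gives
\[
\sum_{k\le n}(a_k^\T\mathbf{1})^2\ge\frac n{16},\qquad
\sum_{k\le n}({a'_k}^\T\mathbf{1})^2\le\frac94.
\]
If row $k$ differs in $s_k$ entries, then
$|(a_k-a'_k)^\T\mathbf{1}|\le3\sqrt{s_k}$. The triangle inequality yields
$3(\sum_ks_k)^{1/2}\ge\sqrt n/4-3/2$.
\end{proof}

For an ordering fixed in advance, the hub can be taken to be the last node. In a
uniformly random ordering, $n\ge(N-1)/2$ with probability at least $1/2$. In
both cases, alternating between $A$ and $A'$ costs $\Omega(N)$ changes at every
update.

\section{Implementation Issues}
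\label{sec:implement}

This section explains why the algorithm runs in expected polynomial time. We
assume exact real operations, including rounding, logarithms and exponentials,
and access to uniform random numbers.

The numbers $w$, $d$, $h$ and $R$ are obtained by Gaussian elimination. The
coloring in Lemma~\ref{lem:layers} is found by the method of conditional
expectations. A record has infinitely many paths, but is a sum of at most $N$
terms of one simple form. Such a term is given by the network at the time of
issue, a node $k$, homes $H$ and a function $f\ge0$ on $H$. It assigns mass
$\mu(\gamma)f(j)$ to each $\gamma\in\Pi(k,H)$ that ends at $j$. After cutting at
$C$, its load on a node $u\notin H\cup C\cup\{k\}$ is
\[
w\big(k,u\,\big|\,H\cup(C\setminus\{k\})\cup\{u\}\big)
\sum_{j\in H}h(u,j|H\cup\{k\})f(j),
\]
and its other loads are zero. Each $m_J$ has polynomially many such terms,
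because $|J|\le2N$. Hence every test in the proof of Lemma~\ref{lem:guard} takes
polynomial time, and $O(\ell)$ tests are needed in expectation. This completes
the proof of Theorem~\ref{thm:main}.

One may prefer to store the unit triangular matrix $D^{-1}U$, as \cite{qs} does.
A change in $D$ then rescales a row. Since rows have $O(\eps^{-2}\ell^7)$
entries, the number of changes remains polynomial in $\ell/\eps$.

\section{Extensions}
\label{sec:extension}

Until now the updates have been independent of the seeds. This section removes
that assumption for updates of finite precision, and then states what remains
open.

\subsection{Arbitrary Update Sequences}
\label{sec:adaptive}

\begin{theorem}
\label{thm:adaptive}
Fix an initial matrix, and suppose that all new conductances belong to a fixed
set of at most $2^b$ numbers. There is a randomized online algorithm that always
holds an incomplete $\eps$-factorization with $O(\eps^{-2}\ell^7)$ non-zeros per
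row, and moves $O(\ell^2)$ nodes per update. With probability at least
$1-N^{-10}$, simultaneously for all update sequences and all $t\ge1$, the first
$t$ updates rewrite $O(t(\eps^{-2}\ell^9+b))$ rows in total.
\end{theorem}

The ordering is maintained as before. To \emph{reseed} row $k$ is to redraw the
seeds of all pairs $(k,j)$. Put $\Phi(X)=\tr e^X$ and $X_{-k}=X-x_kx_k^\T$, in
the notation of Section~\ref{sec:accuracy}.

\begin{algorithm}
\label{alg:repair}
After each update, perform both steps; at initialization, only the second.
\rm
\begin{enumerate}
\item Reseed every row in which some $\hat w_{kj}$ was changed by the update.
\item While the seeds are not good, reseed one row. Take the first unsound row
if there is one. Otherwise take row $k$ with probability proportional to
$\Phi(X)-\Phi(X_{-k})$.
\end{enumerate}
\end{algorithm}

When step 2 stops, the claims on accuracy and row size hold by
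Lemma~\ref{lem:good} and the definition of soundness. A row that is not reseeded
does not change. It remains to count the reseedings.

Write $\omega=(\omega_1,\dots,\omega_N)$ for the seeds, grouped by rows. Let
$\pi_k(\omega)$ be the probability that step 2 selects row $k$; it is zero for
good seeds. Let $\omega^{(k)}$ be $\omega$ with $\omega_k$ redrawn.

\begin{lemma}
\label{lem:contract}
For every $\omega$, we have $\sum_kE[\pi_k(\omega^{(k)})]\le1/4$.
\end{lemma}

\begin{proof}
Selections of an unsound row contribute at most $N\cdot N^{-20}\le1/8$. For the
other selections, put $\Psi(X)=\tr(Xe^X)$. If $\|x\|\le1$, then
$e^{xx^\T}\preceq I+2xx^\T$ and $e^{-xx^\T}\preceq I-\frac12xx^\T$. The
Golden--Thompson inequality $\tr e^{Y+Z}\le\tr(e^Ye^Z)$ and the convexity of
$\Phi$ therefore give, for symmetric $Y$,
\begin{equation}
\begin{gathered}
\Phi(Y+xx^\T)-\Phi(Y)\le2x^\T e^Yx,\\
\tfrac12x^\T e^Yx\le\Phi(Y)-\Phi(Y-xx^\T)\le x^\T e^Yx.
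\end{gathered}
\label{eq:gt}
\end{equation}
Let $X$ belong to $\omega$ and $X'$ to $\omega^{(k)}$; they have the same
$X_{-k}$. Put $G=\eta\Phi(X)+\Psi(X)$.

We first bound the denominator of the selection probability at $\omega^{(k)}$.
By (\ref{eq:gt}), it is at least $\Psi(X')/2$. The rule applies only if
$\|X'\|>\eta$. In that case, the eigenvalues of $X'$ below $\eta/2$ contribute
at most $Ne^{\eta/2}\le e^\eta\le\Psi(X')/\eta$ to $\Phi(X')$, and the others
contribute at most $2\Psi(X')/\eta$. So $\eta\Phi(X')\le3\Psi(X')$. Since
$X\preceq X'+I$, comparing eigenvalues gives
\[
\eta\Phi(X)\le e\eta\Phi(X')\le9\Psi(X'),\qquad
\Psi(X)\le e\big(\Psi(X')+\Phi(X')\big)\le6\Psi(X').
\]
The denominator is thus at least $G/30$.

The numerator is $\Phi(X')-\Phi(X_{-k})\ge0$. By (\ref{eq:gt}), its expectation
is at most $2\tr(V_ke^{X_{-k}})$. By Golden--Thompson and $X_{-k}\preceq X$,
\begin{align*}
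\|e^{X/2}-e^{X_{-k}/2}\|_F^2
&\le\Phi(X)+\Phi(X_{-k})-2\Phi\big((X+X_{-k})/2\big)\\
&\le\Phi(X)-\Phi(X_{-k})\le x_k^\T e^Xx_k.
\end{align*}
Consequently
\[
\tr(V_ke^{X_{-k}})=\|V_k^{1/2}e^{X_{-k}/2}\|_F^2
\le2\tr(V_ke^X)+2\|V_k\|\,x_k^\T e^Xx_k.
\]
By (\ref{eq:small}), the expected numerators sum to at most $4G/1000$. These
selections therefore contribute at most $120/1000<1/8$.
\end{proof}

We now prove Theorem~\ref{thm:adaptive}. Fix the random choices of
Algorithm~\ref{alg:round}, and for the moment one update sequence. Let
$\mathcal{P}$ be the product distribution of the seeds. Consider the
distribution of the current seeds, with each execution weighted by $2^K$, where
$K$ is the number of reseedings so far. Initially this measure is $\mathcal{P}$.
Suppose that it is at most $c\mathcal{P}$ before one of the steps.

In step 1, row $k$ is reseeded on an event that depends only on $\omega_k$. Its
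probability $a_k$ under $\mathcal{P}$ satisfies $\sum_ka_k\le\nu$, by
(\ref{eq:nu}). The executions that reseed exactly the rows of a set $S$
contribute at most $c\,2^{|S|}(\prod_{k\in S}a_k)\mathcal{P}$ afterwards. Summing
over $S$, the measure after step 1 is at most
$c\prod_k(1+2a_k)\mathcal{P}\le ce^{2\nu}\mathcal{P}$.

In step 2, consider the executions that perform one more reseeding. Afterwards,
their density at $\omega$ with respect to $\mathcal{P}$ is at most
$2c\sum_kE[\pi_k(\omega^{(k)})]\le c/2$, by Lemma~\ref{lem:contract}. After $n$
reseedings it is at most $c2^{-n}$. So step 2 stops almost surely, and the
measure when it stops is at most $2c\mathcal{P}$.

The number $K_t$ of reseedings up to the end of update $t$ thus satisfies
\[
E[2^{K_t}]\le2(2e^{2\nu})^t\le2^{(3\nu+2)t}.
\]
There are at most $(N^22^b)^t$ update sequences of length $t$. By Markov's
inequality and a union bound, the probability that
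$K_t>t(3\nu+3+b+12\ell)$ for some sequence is at most $(2N^{10})^{-t}$. The sum
over $t\ge1$ is at most $N^{-10}$. This proves Theorem~\ref{thm:adaptive}.

The dependence on $b$ is mild. Conductances in $\{0\}\cup[1/W,W]$, $W\ge4$, may
first be rounded to powers of $1+\eps$. This changes the accuracy to $O(\eps)$
and gives $b=O(\log\log W+\log(1/\eps))$.

\subsection{Open Questions}

Two limitations remain.
\begin{itemize}
\item The theorems show that very little of the factor has to be rewritten, but
our procedure for finding that part is slower than a new factorization. Whether
it can be found in polylogarithmic time is not settled here.
\item Symmetry and the signs of the entries are used throughout
Section~\ref{sec:game}. We prove nothing about the asymmetric matrices or the
games with scaling factors that are also considered in \cite{qs}.
\end{itemize}

\end{document}
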